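# AN ELEMENTARY PROOF OF CONVERGENCE FOR ESTIMATORS UNDER HIERARCHICAL AUTOCORRELATION

Claude

*Autonomous unpublished manuscript*

In a Gaussian linear model whose errors are correlated along a growing tree, the best linear unbiased estimator converges almost surely and in $L^2$, though not always to the true parameter. Ané (2008) proved this for arbitrary nested covariance matrices, by placing a prior on the parameter and applying the martingale convergence theorem. A simpler proof of the full result is given here. It consists of one covariance calculation and a one-step recursion for a maximum, which is squared and summed. No martingale, stopping time or convergence theorem for random series is used. Both modes of convergence come from a single inequality, which also bounds how far further sampling can move an estimate. For random predictors, the exact condition is given under which $L^2$ convergence holds without conditioning on the design.

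**1. Introduction.** Measurements made on related species are dependent, and comparative studies account for this through a covariance matrix derived from the species' genealogy [Felsenstein (1985)]. The dependence does not fade as species are added, so the usual laws of large numbers do not apply. Theorem 1 of Ané (2008) describes what happens instead. Each estimated regression coefficient has a limit, and this limit is the true value exactly when the variance of the estimate tends to zero. Consistency is thereby reduced to a variance calculation, a reduction used in later work on ancestral reconstruction [Ho and Dinh (2021)]. This paper proves the theorem from first principles.

*The linear model.* Let $Y_i=\mathbf X_i\beta+\varepsilon_i$ for $i\ge1$, with $\beta\in\mathbb R^k$. A superscript $(n)$ denotes the first $n$ rows. The errors satisfy $\varepsilon^{(n)}\sim\mathcal N(0,\sigma^2\mathbf V_n)$, where $\mathbf V_n$ is positive definite and is the upper left block of $\mathbf V_{n+1}$. Under Brownian motion (BM) on a rooted tree, entry $(i,l)$ of $\mathbf V_n$ is the distance from the root to the last common ancestor of tips $i$ and $l$. No such structure is required below. When $\mathbf X^{(n)}$ has rank $k$, the best linear unbiased estimator of $\beta$ is

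$$\hat\beta_n=\mathbf L_n\mathbf Y^{(n)},\qquad \mathbf L_n=\mathbf C_n\mathbf X^{(n)t}\mathbf V_n^{-1},\qquad \mathbf C_n=(\mathbf X^{(n)t}\mathbf V_n^{-1}\mathbf X^{(n)})^{-1}.$$

*Earlier proofs.* I know of three routes to the theorem or to its consistency part.

The first is that of Ané (2008). The probability space is enlarged to make $\beta$ Gaussian, and a constrained minimization identifies the posterior mean as a matrix multiple of $\hat\beta_n$. The martingale convergence theorem is then applied, after which the matrix factor and the prior are removed.

The second transforms the errors into independent ones by a Cholesky factorization and appeals to the theory of least squares. Strong consistency under normal errors is due to Anderson and Taylor (1976), with extensions by Lai, Robbins and Wei (1979) and Chen, Lai and Wei (1981). This theory rests on recursive formulas for the estimates and on convergence theorems for random series.

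The third is the shortest that I know how to assemble from published results. Successive estimates have independent increments, a fact that underlies group sequential testing [Jennison and Turnbull (1997), Kim and Tsiatis (2020)]. One may then quote Kolmogorov's theorem on sums of independent variables, the reverse martingale convergence theorem, or the continuity of Brownian paths. In each case the almost sure convergence is contained in the quoted theorem. Its standard proof calls for a first-passage decomposition, an upcrossing count or a dyadic approximation.

*The present proof.* I keep the covariance calculation of the third route and dispense with the quoted theorem. The largest future rise of the estimate, seen from sample size $m$, is the positive part of the next increment plus the largest rise seen from $m+1$. These two terms are independent, so squaring gives a bound that telescopes. The only facts about normal variables that are needed are that uncorrelated jointly Gaussian variables are independent and that $L^2$ limits of Gaussian vectors are Gaussian.

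Both ingredients are old. The covariance identity expresses the orthogonality of a best linear unbiased estimator to linear unbiased estimators of zero [Rao (1973)]. The recursion is that of Lindley (1952) for waiting times. Kingman (1962) squared it to bound their mean, and Garsia (1965) used a similar one-step comparison for the maximal ergodic theorem. The resulting inequality for independent summands is classical, and Acciaio et al. (2013) give a related pathwise treatment of Doob's inequalities. The contribution here is to show that these two steps prove the whole theorem.

*Organization.* Section 2 gives an example. The theorem and its complete proof are in Section 3. Section 4 removes the conditioning on random predictors, and Section 5 discusses sampling design and the role of normality.

**2. Illustration of the main result.** Take a tree whose root has two edges of length 1. Each edge ends in a node to which tips are attached by edges of length 1. Consider BM on this tree with no covariates, so that $\beta$ is the state at the root.

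With $r$ tips in each clade, the estimate is the average of the two clade means and has variance $\sigma^2(1+1/r)/2$. If both clades keep growing, this variance decreases to $\sigma^2/2$. The estimate converges to the average of the states at the two internal nodes, which differs from $\beta$ with probability one.

Inequality (1) below says how quickly the estimate settles. Its largest revision over all later sample sizes has mean square at most $\sigma^2/r$. With 25 tips per clade, the standard error is $0.72\sigma$, while the largest later revision has root mean square at most $0.2\sigma$. The estimate is thus already stable, although it will never be precise.

**3. Convergence of estimators.** The predictors may be fixed, or random and independent of the errors. In the random case this section is conditional on the sequence of predictors, as is the proof in Ané (2008). Fix a coordinate $j$ and let $v_n=\operatorname{var}(\hat\beta_{n,j})$.

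THEOREM 1. *Suppose that $\mathbf X^{(n)}$ has rank $k$ for all $n\ge n_0$. Then $\hat\beta_n$ converges almost surely and in $L^2$ to a Gaussian vector $\hat\beta^*$ with mean $\beta$ and covariance matrix $\sigma^2\lim_n\mathbf C_n$. The variances $v_n$ decrease to a limit $v_\infty$. If $v_\infty=0$, then $\hat\beta_j^*=\beta_j$ almost surely. If $v_\infty>0$, then $\hat\beta^*_j$ is a nondegenerate function of the data, equal to $\beta_j$ with probability zero. Moreover, for $m\ge n_0$,*

$$\mathbb E\sup_{n\ge m}(\hat\beta_{n,j}-\hat\beta_{m,j})^2\le 2(v_m-v_\infty).\tag{1}$$

Apart from (1), this is Theorem 1 of Ané (2008), with the law of the limit included in the statement. The matrices $\mathbf V_n$ need only be nested. In particular, the Ornstein–Uhlenbeck model with known selection strength is covered.

PROOF OF THEOREM 1. All sample sizes below are at least $n_0$. Since $\mathbf L_n\mathbf X^{(n)}=\mathbf I_k$, we have $\hat\beta_n=\beta+\mathbf L_n\varepsilon^{(n)}$, and so

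$$\operatorname{cov}(\varepsilon^{(n)},\hat\beta_n)=\sigma^2\mathbf V_n\mathbf L_n^t=\sigma^2\mathbf X^{(n)}\mathbf C_n.$$

Keeping the first $m$ rows and multiplying on the left by $\mathbf L_m$ gives

$$\operatorname{cov}(\hat\beta_m,\hat\beta_n)=\sigma^2\mathbf C_n\qquad\text{for } m\le n.\tag{2}$$

Write $Z_n=\hat\beta_{n,j}$ and $\xi_m=Z_{m+1}-Z_m$. By (2), the centered variable $\xi_m$ has variance $v_m-v_{m+1}$, so $v_n$ decreases to a limit $v_\infty\ge0$. Also by (2), $\operatorname{cov}(\xi_m,Z_n)=v_n-v_n=0$ for every $n>m$. These variables are jointly Gaussian, so $\xi_m$ is independent of $(Z_{m+1},Z_{m+2},\ldots)$.

Fix $N$ and let $D_m=\max_{m\le n\le N}(Z_n-Z_m)$. For $m<N$, separating the term $n=m$ from the others gives

$$D_m=\max(0,\ \xi_m+D_{m+1}).$$

The variable $D_{m+1}$ is a square integrable function of $Z_{m+1},\ldots,Z_N$. Hence $\mathbb E(\xi_mD_{m+1})=0$ and

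$$\mathbb ED_m^2\le\mathbb E(\xi_m+D_{m+1})^2=v_m-v_{m+1}+\mathbb ED_{m+1}^2.$$

Since $D_N=0$, summing gives $\mathbb ED_m^2\le v_m-v_N$. The same bound holds with $-Z$ in place of $Z$. Adding the two bounds,

$$\mathbb E\max_{m\le n\le N}(Z_n-Z_m)^2\le2(v_m-v_N),\tag{3}$$

and (1) follows by monotone convergence as $N\to\infty$.

By (1), $S_m=\sup_{n\ge m}|Z_n-Z_m|$ is almost surely finite and $\mathbb ES_m^2\to0$. For every $m$ we have $\limsup Z_n-\liminf Z_n\le2S_m$, so the left side is zero almost surely. Thus $Z_n$ converges almost surely to a finite limit $\hat\beta_j^*$. It also converges in $L^2$, because $|Z_m-\hat\beta_j^*|\le S_m$.

This holds for each $j$. As the $L^2$ limit of the vectors $\hat\beta_n\sim\mathcal N(\beta,\sigma^2\mathbf C_n)$, the vector $\hat\beta^*$ is Gaussian with mean $\beta$ and covariance matrix $\sigma^2\lim_n\mathbf C_n$. In particular $\hat\beta_j^*\sim\mathcal N(\beta_j,v_\infty)$, which settles both cases $v_\infty=0$ and $v_\infty>0$. $\square$

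**4. Random predictors.** In this section, probabilities and expectations refer to the joint law of the predictors and the errors. The index $n_0$ and the conditional variances $v_n$ and $v_\infty$ are now random.

PROPOSITION 2. *Let the predictors be independent of the errors, with $n_0<\infty$ almost surely. Then $\hat\beta_n$ converges almost surely, and $\mathbb P(\hat\beta_j^*=\beta_j)=\mathbb P(v_\infty=0)$.*

*Suppose also that $n_0$ is bounded by a constant $n_1$. Then $\hat\beta_{n,j}$ converges in $L^2$ if and only if $\mathbb Ev_m<\infty$ for some $m\ge n_1$. In that case the unconditional variance of $\hat\beta_{n,j}$ tends to $\mathbb Ev_\infty$, and $\hat\beta_j^*=\beta_j$ almost surely if and only if this limit is zero.*

PROOF. The first two claims follow by integrating the conclusions of Theorem 1 over the predictors. Next, $\mathbb E(\hat\beta_{n,j}-\beta_j)^2=\mathbb Ev_n$. If this is infinite for all $n\ge n_1$, none of these estimators belongs to $L^2$. If $\mathbb Ev_m<\infty$, then $\mathbb Ev_n\to\mathbb Ev_\infty$ by dominated convergence, and (1) gives

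$$\mathbb E(\hat\beta_{n,j}-\hat\beta_j^*)^2\le2\,\mathbb E(v_n-v_\infty)\to0.$$

Finally, $\mathbb Ev_\infty=0$ if and only if $v_\infty=0$ almost surely. $\square$

REMARK. The moment condition can fail. Take $k=1$, $\mathbf V_n=\mathbf I_n$ and $\mathbf X_i=U$ for all $i$, where $U$ is standard normal. Then $v_n=\sigma^2/(nU^2)$ has infinite mean for every $n$. For general random predictors, the $L^2$ assertion of the original theorem must therefore be read conditionally. The condition does hold in the usual model with an intercept and Brownian covariates (see the Appendix).

**5. Applications and discussion.** The proof is quantitative, and it isolates the step at which normality matters.

*Sampling design.* Consider BM without covariates on a tree with $N$ tips, all at distance $T$ from the root. The effective sample size of the first $n$ tips, in the sense of Ané (2008), is $n_e(n)=T\,\mathbf 1^t\mathbf V_n^{-1}\mathbf 1=\sigma^2T/v_n$. Inequality (3) becomes

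$$\mathbb E\max_{m\le n\le N}(\hat\beta_n-\hat\beta_m)^2\le2v_m\left(1-\frac{n_e(m)}{n_e(N)}\right).$$

Suppose that a subsample attains 95% of the effective sample size of the full tree, and that the remaining tips are added in an order fixed in advance. Then the largest revision of the estimate has root mean square at most $0.32$ times the current standard error. This can be checked from the tree before any trait is measured.

*Beyond Gaussian errors.* Identity (2) involves second moments only. For any centered errors with the stated covariances it gives $\mathbb E(Z_n-Z_m)^2=v_m-v_n$ for $m\le n$, hence convergence in $L^2$. In the proof of almost sure convergence, normality serves only to make the cross term $\mathbb E(\xi_mD_{m+1})$ vanish. It would be enough for $\xi_m$ to have conditional mean zero given the later estimates.

*Open questions.* This last property is not automatic when traits evolve by non-Gaussian jumps, and I do not know whether almost sure convergence holds on every tree in that case. The argument also leaves aside estimated covariance parameters, such as the selection strength studied by Ho and Ané (2013). The estimator is then no longer linear in the data, and (2) is not available.

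## APPENDIX: BROWNIAN COVARIATES

Let $\mathbf X^{(n)}=(\mathbf 1,\mathbf W)$, where the $p$ columns of $\mathbf W$ are jointly Gaussian with mean $\mathbf 1\mu^t$ and covariance $\boldsymbol\Sigma\otimes\mathbf V_n$, and $\boldsymbol\Sigma$ is nonsingular. I check that the condition of Proposition 2 holds for every coefficient.

Following Ané (2008), choose a square matrix $\mathbf R$ with $\mathbf R^t\mathbf R=\mathbf V_n^{-1}$ and $\mathbf R\mathbf 1=(a,0,\ldots,0)^t$, where $a\neq0$. Then

$$\mathbf R\mathbf X^{(n)}=\begin{pmatrix}a&\mathbf u^t\\0&\mathbf G\end{pmatrix},$$

where the $n-1$ rows of $\mathbf G$ are independent $\mathcal N(0,\boldsymbol\Sigma)$ vectors, and $\mathbf u$ is Gaussian and independent of $\mathbf G$. The design has full rank almost surely for $n\ge p+1$. Block inversion gives

$$\operatorname{tr}\mathbf C_n=\frac{1+\mathbf u^t(\mathbf G^t\mathbf G)^{-1}\mathbf u}{a^2}+\operatorname{tr}(\mathbf G^t\mathbf G)^{-1}.$$

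For $n\ge p+3$, the inverse Wishart matrix $(\mathbf G^t\mathbf G)^{-1}$ has mean $\boldsymbol\Sigma^{-1}/(n-p-2)$ [Muirhead (1982)]. By independence of $\mathbf u$ and $\mathbf G$, it follows that $\mathbb E\operatorname{tr}\mathbf C_n<\infty$.
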